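\documentclass[11pt]{article}
\usepackage[square,comma,authoryear]{natbib}
\usepackage[a4paper, total={6.1in, 10in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\pa}{\mathsf{pa}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\hY}{\hat{\mathbf{Y}}}

\title{A Short Proof of the Graphical Criterion\\ for Counterfactual Invariance}
\author{Claude}
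\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The main theorem of Quinzan, Casolo, Muandet, Luo and Kilbertus derives the counterfactual invariance of a predictor from an observational independence given a valid adjustment set. Its proof combines three lemmas that rest on recovering the noise with a twin-network theorem of Shpitser, VanderWeele and Robins. We replace all four results by one $d$-separation in the graph of the model, which we verify directly. The proof takes about a page and shows that the injectivity hypothesis can be deleted. We also state the conventions that the original argument uses tacitly, since the criterion is false without them.
\end{abstract}

\section{Introduction}

Many requirements of fairness and robustness ask that a prediction would have been the same had some attribute been different \citep{kusner,veitch}. Such a requirement involves two worlds, while data come from only one. It is therefore useful to know when it follows from a property of the observational distribution.

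\citet[Thm.~3.2]{quinzan} give a criterion of this kind and base a learning method on it. To prove it, they invert the structural equations of the conditioning variables and compute their counterfactual values. Our observation is that these values need not be known. It is enough that they are conditionally independent of the remaining noise in the predictor, and this can be read off the graph.

\section{Problem setting and related work}

\subsection{Preliminaries and terminology}

\begin{definition}[Structural causal model (SCM)]\label{def:scm}
An SCM consists of finitely many mutually independent exogenous variables $\bU$, finitely many endogenous variables $\bV$, and a measurable equation $V=f_V(\pa(V),U_V)$ for each $V\in\bV$, where $\pa(V)\subseteq\bV$ and $U_V\subseteq\bU$. Its graph $\mathcal G$ has node set $\bU\cup\bV$ and an arrow into $V$ from each member of $\pa(V)\cup U_V$. The graph is required to be acyclic.
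\end{definition}

We thus draw the noise variables as parentless nodes, although $\pa(V)$ lists only endogenous parents. A noise variable with one child lies on no path between endogenous nodes, so drawing it has no effect on the adjustment criterion below. A noise variable with several children is a hidden confounder, which we allow. All variables take values in Polish spaces, and $\law(\cdot\mid\cdot)$ denotes a regular conditional law. Identities between conditional laws hold almost surely.

\paragraph{Counterfactuals.}
The intervention $\bA\gets a$ replaces the equations of $\bA\subseteq\bV$ by the constant $a$. We write $V_a$ for the resulting value of $V$, computed from the same noise. Variables without this subscript are factual. A predictor $\hY$ is added to the model as one or more new endogenous nodes whose parents are its inputs.

\begin{definition}[Counterfactual invariance, following \citealp{quinzan}]
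For $\bA,\bW\subseteq\bV$, the predictor $\hY$ is \emph{counterfactually invariant in $\bA$ with respect to $\bW$} if $\law(\hY_a\mid\bW)=\law(\hY_{a'}\mid\bW)$ for all $a,a'$.
\end{definition}

\subsection{Related work and contributions}

\citet{veitch} derive conditional independences that are necessary for an almost sure form of invariance. \citet{fawkes} show that independences are not sufficient for that form. Their Lemma~A.3 proves sufficiency for a distributional form when the conditioning set is itself a valid adjustment set. The criterion of \citet{quinzan} also allows conditioning on mediators, and theirs is the only proof of it that we know.

That proof begins with three lemmas. The first uses injectivity to recover the noise of $\bW\setminus\bA$. The second shows, by induction on a notion of depth, that the counterfactual value of this set is determined by the observations. The third trades the intervention on $\bA$ for one on $\bA\cup\bW$. The proof then cites Theorem~4 of \citet{shpitser}, by which a valid adjustment set gives conditional ignorability. This theorem is in turn proved by building a twin network, projecting its paths to walks in the original graph, reducing those walks to paths, and distinguishing cases.

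Our argument borrows several known ideas. Representing a potential outcome by the noise that reaches it without passing through the treatment is due to \citet[Sec.~11.3.2]{pearl}. Conditional independence of noise and treatment is also used by \citet{nasr}, for bijective mechanisms. Continuing an open path along a directed path to the outcome is a standard device in work on adjustment \citep{perkovic,henckel}. The end of our lemma reproves the known fact that no mediator is an ancestor of a treatment when a valid adjustment set exists (see, e.g., the proof of Lemma~8 in \citealp{uniform}).

\paragraph{Contributions.}
We separate the noise of the predictor from $\bA\cup\bW$ \emph{and from the noise of $\bA\cup\bW$} in one step. This takes two paragraphs and does the work of the three lemmas and the ignorability theorem together. The only result on graphical models that we cite is the soundness of $d$-separation, which the earlier proof needs as well. Injectivity is never used.

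\section{Counterfactual invariance without injectivity}

\subsection{The criterion}

Fix sets $\bA,\bW,\bS$ of endogenous nodes. They may intersect one another, but not $\hY$. Throughout,
\[
\bT:=\bA\cup\bW .
\]

\paragraph{Graph terminology.}
Paths do not repeat nodes and may have length zero. Every node is its own descendant. An interior node of a path is a \emph{collider} if both adjacent arrows point to it. A path is \emph{open} if each collider has a descendant in $\bS$ and no other interior node is in $\bS$. It is \emph{causal} if all its arrows point away from its first node. It is \emph{proper} if its first node, and no other, is in $\bT$.

\begin{definition}[Valid adjustment set, following \citealp{shpitser}]\label{def:valid}
The set $\bS$ is \emph{valid} for $(\bT,\hY)$ if
\begin{itemize}
\item[(i)] whenever $V\notin\bT$ lies on a proper causal path to $\hY$, no directed path from $V$ to $\bS$ avoids $\bT$;
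\item[(ii)] every open proper path to $\hY$ is causal.
\end{itemize}
\end{definition}

\citet{quinzan} impose (ii) on all paths from $\bT$ to $\hY$. Like \citet{perkovic}, we impose it only on proper ones, which is a weaker hypothesis.

\paragraph{Overlap.}
Fix a $\sigma$-finite reference measure $\nu$ on the domain of $\bA$. For discrete $\bA$ we take counting measure, so that ``$\nu$-almost every'' means ``every''. The model has \emph{overlap} if, for each measurable set $N$,
\begin{equation}\label{eq:overlap}
\pr\bigl((\bT,\bS)\in N\bigr)=0
\quad\Longrightarrow\quad
\pr\bigl((\bT_a,\bS)\in N\bigr)=0\ \text{ for $\nu$-almost every }a .
\end{equation}
For discrete variables, this says that $\pr(\bT=t,\bS=s)>0$ at each pair $(t,s)$ that $(\bT_a,\bS)$ takes with positive probability.

We can now state the theorem. Its complete proof is in Appendix~\ref{app:proof}.

\begin{theorem}\label{thm:main}
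Let $\bS$ be valid for $(\bT,\hY)$, and let $\pa(X)\subseteq\bT$ for all $X\in\bW\setminus\bA$. In every SCM with graph $\mathcal G$ and with overlap, $\hY\indep\bT\mid\bS$ implies
\begin{equation}\label{eq:main}
\law(\hY_a\mid\bW)=\law(\hY\mid\bW)
\end{equation}
for $\nu$-almost every $a$. If $\bA$ is discrete, or if $\nu$ has full support and $a\mapsto\hY_a$ is continuous in probability, then \eqref{eq:main} holds for every $a$, so $\hY$ is counterfactually invariant in $\bA$ with respect to $\bW$.
\end{theorem}

\paragraph{Assumptions.}
This is Theorem~3.2 of \citet{quinzan} without the hypothesis that each $f_X$, $X\in\bW\setminus\bA$, is injective in its noise. We have also written out two conventions that appear in their proof but not in their statement. Read without them, the statement is false (Section~\ref{sec:examples}).

First, the adjustment set must be valid for the predictor. Their statement names the target $\mathbf Y$ here, and their proof identifies $\mathbf Y$ with $\hY$.

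Second, their Appendix~B.4 evaluates the observational law $\law(\hY\mid\bT=t,\bS=s)$ at the counterfactual pair $(\bT_a,\bS)$. That law is determined only up to null sets of $(\bT,\bS)$. Overlap says precisely that these null sets do not matter for almost every $a$, and continuity deals with the remaining $a$. Alternatively, one can read the independence pointwise, as their computation does. The structural equations define a version $K(t,s)$ of this law at every pair $(t,s)$. If the hypothesis is taken to mean that $K(t,s)$ does not depend on $t$, our proof gives \eqref{eq:main} for every $a$, with neither overlap nor continuity.

\subsection{Examples}\label{sec:examples}

\paragraph{A non-injective mediator.}
Take the graph of the synthetic experiments of \citet{quinzan}, with arrows $S\to A$, $S\to L$, $A\to L$ and no shared noise. Let $\bA=\{A\}$, $\bW=\{A,L,S\}$ and $\bS=\{S\}$. The predictor may use these three variables and any further ones that are not their ancestors. The graphical hypotheses then hold. If $A$ has a positive conditional density $p(a\mid S)$ with respect to $\nu$, then
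\[
\pr\bigl((A,L,S)\in N\bigr)=\int\mathbb E\bigl[p(a\mid S)\,\mathbf 1_N(a,L_a,S)\bigr]\,\nu(da),
\]
which gives overlap. Theorem~\ref{thm:main} therefore applies to every mechanism for $L$, including $L=\mathbf 1\{A+S+U_L>0\}$.

The next three examples show why the conventions are needed. They have $\bA=\{A\}$ and $\bW=\emptyset$, so injectivity and the condition on parents are vacuous. We write $\oplus$ for addition modulo two, and $U$ is Bernoulli with mean $1/4$.

\paragraph{Validity for the target is not enough.}
Let $A$ be a fair bit independent of $U$, and put $S=A\oplus U$, $Y=A$, $\hat Y=S$. Then $\{S\}$ is valid for $(A,Y)$, overlap holds, and $\hat Y\indep A\mid S$. But $\hat Y_0$ has mean $1/4$ and $\hat Y_1$ has mean $3/4$.

\paragraph{Overlap cannot be omitted.}
Put $S=U$, $A=S$, $\hat Y=A\oplus S$. Then $\{S\}$ is valid for $(A,\hat Y)$, and $\hat Y=0$ is independent of everything. Again $\hat Y_0$ and $\hat Y_1$ have means $1/4$ and $3/4$.

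\paragraph{Exceptional values occur without continuity.}
Let $A$ be standard normal, $\bS=\emptyset$ and $\hat Y=\mathbf 1\{A=0\}$. Overlap holds for Lebesgue measure, and $\hat Y=0$ almost surely. But $\hat Y_0=1$.

\section{Discussion and future work}

The criterion holds because, given $\bS$, the noise of the predictor is independent of both the factual and the counterfactual value of $\bT$. The argument also reproves the ignorability theorem that it replaces: by Step~1 below, the potential outcomes under all interventions $\bT\gets t$ are functions of $\bS$ and that noise, so they are jointly independent of $\bT$ given $\bS$.

Like the original criterion, Theorem~\ref{thm:main} assumes a known graph and an exact independence. Trained predictors satisfy the independence only approximately, and we have not studied how that error propagates when overlap is weak.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

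\subsection{Overview and notation}

We trace the predictor back through the structural equations, stopping at $\bT\cup\bS$. Let $\bD$ be the set of nodes that have a directed path to $\hY$ containing no node of $\bT\cup\bS$. Such a path lies inside $\bD$, and $\hY\subseteq\bD$. Put
\[
\bZ:=\bD\cap\bU,\qquad \bE:=\bigcup_{X\in\bT}U_X .
\]
Thus $\bZ$ is the noise of the predictor and $\bE$ is the noise of $\bT$. We separate $\bZ$ from $\bT\cup\bE$ and then condition on $(\bT,\bE,\bS)$.

\subsection{Two standard facts}

\paragraph{Soundness of $d$-separation \citep{verma,lauritzen}.}
Suppose that each node of a directed acyclic graph is independent of its non-descendants given its parents. If $\mathbf B,\mathbf C,\bS$ are disjoint and no path from $\mathbf B$ to $\mathbf C$ is open, then $\mathbf B\indep\mathbf C\mid\bS$. No densities are required. This applies to $\mathcal G$, since the exogenous nodes are independent and the other nodes are functions of their parents.

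\paragraph{Disintegration \citep[Thm.~6.4]{kallenberg}.}
For measurable $h$, a version of $\law(h(C,Z)\mid C=c)$ is the image of $\law(Z\mid C=c)$ under $h(c,\cdot)$.

\subsection{The proof}

\begin{lemma}\label{lem:sep}
If $\bS$ is valid for $(\bT,\hY)$, then $\bZ\indep(\bT,\bE)\mid\bS$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\tag{$*$}
\text{every open proper path to $\bD$ begins with an arrow $X\to V$, where $V\in\bD$.}
\end{equation}
Follow the path to its first node in $\bD$, and continue to $\hY$ along a directed path inside $\bD$. No node is repeated. The new path is proper, and it is open because its interior nodes in $\bD$ are non-colliders outside $\bS$. By (ii) it is causal. Hence its nodes after the first avoid $\bT\cup\bS$ and lie in $\bD$, which proves $(*)$.

Now suppose that there is an open path from $\bT\cup\bE$ to $\bZ$, possibly of length zero. If it meets $\bT$, start it at its last node in $\bT$. Otherwise it starts at some $U\in\bE$, and we prepend an arrow $X\gets U$ with $X\in\bT$. Either way we get an open proper path to $\bZ$, which by $(*)$ begins with $X\to V$, $V\in\bD$. It ends at a parentless node, so it has a collider. Its first collider descends from $V$ and has a descendant in $\bS$. Thus there is a directed path from $V$ to $\bS$. Stop this directed path at its first node in $\bT\cup\bS$. If that node is in $\bT$, the reversed path is open and proper, and contradicts $(*)$. If not, the path contradicts (i), since $X\to V$ continues inside $\bD$ to a proper causal path to $\hY$.

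So $\bZ$ is disjoint from $\bT\cup\bE$ and no open path joins them. Soundness of $d$-separation, applied to $\bZ$ and $(\bT\setminus\bS)\cup\bE$, gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: substitution.}
Every parent of a node of $\bD$ lies in $\bD\cup\bT\cup\bS$. Let $\bS'$ be the set of those in $\bS\setminus\bT$. No node of $\bS'$ descends from $\bT$, for it would then lie on a proper causal path to $\hY$, contrary to (i). So the intervention $\bA\gets a$ changes neither $\bS'$, nor $\bZ$, nor the equations of the endogenous nodes in $\bD$. Solving these equations gives one measurable function $F$ with
\[
\hY=F(\bT,\bS',\bZ),\qquad \hY_a=F(\bT_a,\bS',\bZ)\quad\text{for all }a .
\]
Moreover, $\bT_a$ is a function of $\bE$, because $\pa(X)\subseteq\bT$ for all $X\in\bT\setminus\bA$.

\emph{Step 2: conditioning.}
Let $K(t,s)$ be the image of $\law(\bZ\mid\bS=s)$ under $F(t,s',\cdot)$, where $s'$ is the restriction of $s$ to $\bS'$. Conditioning on $(\bT,\bE,\bS)$ fixes $\bT$, $\bT_a$ and $\bS'$, and by Lemma~\ref{lem:sep} it leaves $\bZ$ with the law $\law(\bZ\mid\bS)$. By disintegration,
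\begin{equation}\label{eq:kernel}
\law(\hY\mid\bT,\bE,\bS)=K(\bT,\bS),\qquad
\law(\hY_a\mid\bT,\bE,\bS)=K(\bT_a,\bS).
\end{equation}
Whenever the two right-hand sides agree almost surely, taking conditional expectations given $\bW\subseteq\bT$ yields \eqref{eq:main}. In particular, \eqref{eq:main} holds for every $a$ if $K(t,s)$ does not depend on $t$.

\emph{Step 3: null sets.}
Put $Q(s):=\law(\hY\mid\bS=s)$. The first identity in \eqref{eq:kernel} and the hypothesis $\hY\indep\bT\mid\bS$ give
\[
K(\bT,\bS)=\law(\hY\mid\bT,\bS)=Q(\bS).
\]
Apply \eqref{eq:overlap} to the measurable set $N=\{(t,s):K(t,s)\ne Q(s)\}$. For $\nu$-almost every $a$ we get $K(\bT_a,\bS)=Q(\bS)=K(\bT,\bS)$ almost surely, and hence \eqref{eq:main}. For discrete $\bA$ this covers every $a$. If $\nu$ has full support, it covers a dense set of $a$. Since \eqref{eq:main} says that $(\hY_a,\bW)$ and $(\hY,\bW)$ have the same law, continuity in probability extends it to all $a$.
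\end{proof}

\end{document}
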